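# On the Price of Extending Black-box Binary Large-margin Learners to Multiple Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem with $d$ classes that is linearly separable with margin $\rho$ can be learned from $\ell$ examples with risk $O(d/(\rho^2\ell))$. One binary machine per pair of classes, together with a union bound, gives $O(d^2/(\rho^2\ell))$. We show that the extra factor $d$ is unavoidable for reductions that access the features only through a binary learner and rely only on its hinge-loss generalization bound. The reduction may be adaptive and may relabel and decode arbitrarily. We require that $d$ and the total number of examples passed to the learner be at most $\exp(\gamma/\rho^2)$, for a small universal constant $\gamma$, and we show that the limit on the examples cannot be dropped. With base learners for $m\le\gamma/\rho^2$ classes, the optimal order within these limits is $\min\{1,d^2/(m\rho^2\ell)\}$. Quadratic lower bounds are also proved for the one-versus-one hard-margin SVM and, in dimension at least four and without a margin assumption, for reductions with unlimited access to exact binary risk minimization.

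## 1 Introduction

Doğan, Glasmachers, and Igel [1] extend generalization bounds from two to $d$ classes by restricting the data to pairs of classes and adding up the binary bounds. The procedure uses nothing but the binary guarantee, and its result is quadratic in $d$, as in [2]. Later bounds grow more slowly (e.g., [3, 4]), but they exploit the real-valued scores of all classes jointly. This leaves open whether the quadratic term is a weakness of the union bound or the true cost of building on binary guarantees.

The question concerns algorithms as well as bounds. Output codes [5, 6], decision DAGs [7], and tournaments [8] all assemble a multi-class classifier from binary ones, and experiments have often found simple schemes of this kind as accurate as all-in-one machines [9, 10]. The closest theoretical study is by Daniely, Sabato, and Shalev-Shwartz [11]. They show that in dimension $D$, up to logarithms, the all-pairs hypothesis class has capacity $d^2D$ and the all-in-one class has capacity $dD$. This compares particular hypothesis classes. It does not exclude that some reduction reaches the linear rate whenever an all-in-one machine fits the data.

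We exclude this for all black-box reductions whose workload is below an exponential in the inverse squared margin, provided that $d$ obeys the same limit and the base learner is known only through a hinge-loss bound. In this model, pairwise training with a union bound is optimal up to a constant factor. The proof constructs a base learner that keeps its guarantee on every distribution and yet passes on nothing that one pair of classes reveals about another. Learners that withhold information are familiar from lower bounds for boosting (e.g., [12]). Here the learner has to compete with every linear function in a feature space in which the multi-class problem is easy.

Section 2 defines reductions and gives the upper bounds. Section 3 proves the main theorem. Section 4 treats the usual one-versus-one SVM, reductions with exponential workload, and exact risk minimizers as base learners.

## 2 Multi-category Classification by Reduction

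Let $\phi:X\to\mathcal H$ be a feature map into a Hilbert space with $\|\phi(x)\|\le1$. A machine with $k$ classes is a tuple $f=(f_1,\dots,f_k)$ with $f_a=\langle w_a,\phi(\cdot)\rangle$. It predicts a class of largest score. Offsets can be modelled by a constant feature. We write $\|f\|^2=\sum_a\|w_a\|^2$, $[k]=\{1,\dots,k\}$, and $s_+=\max\{0,s\}$, and we denote standard basis vectors by $\mathbf 1_a$.

The 0-1 risk of a hypothesis $h$ is $\mathcal R(h)$. The risk $\mathcal R^{\max}(f)$ is the expectation of

$$L^{\max}(f(x),y)=\max_{a\ne y}\Big(1-\tfrac12\big(f_y(x)-f_a(x)\big)\Big)_+ ,$$

which for $k=2$ is the hinge loss. For $0<\rho\le1$, a distribution $P$ on $X\times[d]$ is *$\rho$-separable* if some machine satisfies

$$\mathcal R^{\max}(f)=0\qquad\text{and}\qquad\tfrac12\|w_c-w_e\|\le1/\rho\quad\text{for all }c,e\in[d].$$

This norm constraint is the one used in [1].

A *base learner of arity $m$* is a randomized map that takes a number $k\in\{2,\dots,m\}$ and a finite sequence in $X\times[k]$, and returns a hypothesis $X\to[k]$. It may depend on $\phi$. The main case is $m=2$. We assume that it comes with the following bound.

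**Assumption 1** *For every $k\le m$, every distribution on $X\times[k]$, and every $k$-class machine $f$, the hypothesis $h$ returned for $n\ge1$ i.i.d. examples satisfies*

$$\mathbb E\,\mathcal R(h)\le\theta\,\mathcal R^{\max}(f)+\frac{1+2\|f\|^2}{n},$$

*where $\theta=1$ if $k=2$ and $\theta=4/3$ otherwise.*

The bound has a fast rate, holds for all margins at once, and covers non-separable data. It implies the corresponding bound with the sum of the margin violations in place of their maximum.

A *reduction* is a randomized procedure that is given $X,d,m,\rho$, a training set $S\sim P^\ell$, and a test input, but not $\phi$. It calls the base learner adaptively on sequences of its choice, with arbitrary inputs from $X$, arbitrary labels, and repetitions. It receives each hypothesis as a function on all of $X$. Finally it predicts the test label by an arbitrary computation. Its *workload* is the worst-case total length of its calls.

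This model includes one-versus-one, one-versus-all, data-dependent output codes, trees, tournaments, stacking, and boosting by resampling. It excludes methods that build new feature vectors, such as Kesler's construction [13].

We will use a multi-class perceptron [14] with randomized predictions (cf. [15]). Given a feature map $\chi$ with $\|\chi\|\le1$, it starts from the weights $W=(w_1,\dots,w_k)=0$ and proceeds in round $t$ as follows.

- Let $\Delta$ be half the gap between the two highest scores at $x_t$. Predict the best class with probability $(1+\min\{\Delta,1\})/2$, and the second best otherwise.
- On seeing $y_t$, let $y'_t$ be the best class other than $y_t$, and let $\mu_t=\frac12\langle w_{y_t}-w_{y'_t},\chi(x_t)\rangle$. If $\mu_t<1$, *update* by adding $\chi(x_t)$ to $w_{y_t}$ and subtracting it from $w_{y'_t}$.

Ties are broken by a fixed rule. The updates do not depend on the random predictions.

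**Lemma 1** *After any sequence that causes $M$ updates, we have $\|W\|^2\le6M$, and the expected number of mistakes is at most $\frac34\theta M$. For every machine $f$ over $\chi$, the expected number of mistakes is also at most $\theta\sum_tL^{\max}(f(x_t),y_t)+2\|f\|^2$.*

*Proof.* An update increases $\|W\|^2$ by at most $4\mu_t+2$. Hence $\|W\|^2\le6M$, and the $\mu_t$ of the updates sum to at least $-M/2$. Mistakes occur only in update rounds, so there are at most $M$ of them. For $k=2$ the probability of a mistake in such a round is at most $(1-\mu_t)/2$, which sums to at most $3M/4$. Finally,

$$\sum_tL^{\max}(f(x_t),y_t)\ge M-\tfrac12\|f\|\,\|W\|\ge\tfrac34M-\tfrac32\|f\|^2 .\qquad\square$$

An online algorithm becomes a base learner by returning the prediction rule of a uniformly random round, with the random number used for prediction fixed. On $n$ i.i.d. examples, the expected risk is then the expected number of mistakes divided by $n$ [16]. Thus the perceptron satisfies Assumption 1.

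Subtracting $w_1$ from all weights of a separating machine gives $\|f\|^2\le4d/\rho^2$. With direct access to $\phi$, every $\rho$-separable problem can therefore be learned with expected risk at most

$$\frac{9d}{\rho^2\ell}.\tag{1}$$

The union bound of [1], applied to groups of classes, gives the benchmark for reductions.

**Proposition 1** *For $2\le m\le d$ there is a reduction of workload at most $d\ell$ whose expected risk is at most $144\,d^2/(m\rho^2\ell)$, for every $\rho$-separable problem and every base learner of arity $m$ satisfying Assumption 1.*

*Proof.* Split the classes into at least two and at most $4d/m$ groups of size at most $\lfloor m/2\rfloor$. For each pair of groups, call the learner on the examples from these groups. Predict a class that is returned by all calls involving its group, if one exists. There is at most one such class. The prediction is correct unless a call involving the true class errs.

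Consider a call whose classes have total probability $p>0$. Its length $n$ is binomial with parameters $\ell,p$. Given $n$, its expected risk is at most $\min\{1,V/n\}\le2V/(n+1)$, where $V=9m/\rho^2$. Since $p\,\mathbb E[1/(n+1)]\le1/\ell$, the call contributes at most $2V/\ell$. There are at most $8d^2/m^2$ calls. $\square$

## 3 A Lower Bound for Black-box Reductions

**Theorem 1** *There is a universal constant $\gamma>0$ with the following property. Let $2\le m\le d$, $\ell\ge1$, and*

$$\max\{m,\ \log d,\ \log T\}\le\gamma/\rho^2 .$$

*For every reduction of workload at most $T$ there are a feature map on a finite set $X$, a $\rho$-separable distribution, and a base learner of arity $m$ satisfying Assumption 1, for which the expected risk of the reduction is at least*

$$\gamma\cdot\min\Big\{1,\ \frac{d^2}{m\rho^2\ell}\Big\}.$$

For $T\ge d\ell$ this matches Proposition 1 up to a constant factor. We make no attempt to optimize constants.

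In the hard problem, each pair of classes has about $1/(m\rho^2)$ inputs close to its decision boundary. Their positions along the boundary are random. A difference of two linear scores can be nearly parallel to only one boundary, and on all others it sees mostly noise. The base learner can therefore ignore the informative features unless a call happens to be adapted to the noise. We show that the reduction is exponentially unlikely to produce such a call.

### 3.1 The Problem

Put $N=\lfloor(700\cdot336\,\rho)^{-2}\rfloor$. If $\gamma$ is small enough, the hypotheses of Theorem 1 imply

$$m\le N/2,\qquad d^2\le\exp(N/800),\qquad T\le\tfrac14\exp(N).\tag{2}$$

In particular $N>1000$. Let

$$X=\big\{(c,e,i)\;\big|\;1\le c<e\le d,\ 1\le i\le\lfloor N/m\rfloor\big\}.$$

Then $|X|\ge\max\{2,\,Nd^2/(8m)\}$. Given $\sigma\in\{\pm1\}^X$, the input $x=(c,e,i)$ has label $c$ if $\sigma_x=1$ and label $e$ otherwise.

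Fix unit vectors $v_1,\dots,v_d\in\mathbb R^N$ with $|\langle v_c,v_e\rangle|\le1/20$ for $c\ne e$. They exist by (2), because a pair of normalized random sign vectors violates the inequality with probability at most $2\exp(-N/800)$. Let $\nu_{ce}=(v_c-v_e)/\|v_c-v_e\|$, and let $\Pi_{ce}$ be the projection onto the orthogonal complement of $\nu_{ce}$.

The normals $\nu,\nu'$ of two different pairs satisfy $|\langle\nu,\nu'\rangle|\le1.15/1.9<2/3$. Hence $\langle u,\nu\rangle^2+\langle u,\nu'\rangle^2\le\frac53\|u\|^2$ for all $u$. As $\frac53<2\cdot\frac89$, we obtain:

$$\text{for each }u\in\mathbb R^N\text{, at most one pair }c<e\text{ has }\|\Pi_{ce}u\|<\tfrac13\|u\|.\tag{3}$$

Let $g=(g_x)_{x\in X}$ be independent standard Gaussian vectors in $\mathbb R^N$. For $x=(c,e,i)$ define

$$\psi(x)=\frac12\Big(1,\ \frac{\mathbf 1_c+\mathbf 1_e}{\sqrt2}\Big),\qquad z_x=\frac1{\sqrt N}\Big(\frac{\sigma_x}{28}\,\nu_{ce}+\Pi_{ce}\,g_x\Big),$$

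$$\phi_0(x)=\big(\psi(x),\ \tfrac12z_x\big),\qquad\phi=\phi_0/336 .$$

The map $\psi$ depends on neither $\sigma$ nor $g$. We write $\|f\|$ for the norm of a machine with respect to $\phi$, and $\|f\|_0=\|f\|/336$ for its norm with respect to $\phi_0$.

Let $E$ be the event that $\|z_x\|^2\le2$ for all $x$. It depends only on $g$, and it implies $\|\phi_0\|\le1$. The tail bound $\Pr(\chi^2_j>2j)\le\exp(-0.15j)$ and (2) give

$$\Pr(\text{not }E)\le|X|\exp(-N/8)\le1/4.\tag{4}$$

On $E$, the labelling is $\rho$-separable for every marginal on $X$. To see this, take the weights $w_c=112\sqrt N\,(0,\,6\cdot\mathbf 1_c,\,v_c)$ with respect to $\phi_0$. At $x=(c,e,i)$,

$$f_c(x)-f_e(x)=2\sigma_x\|v_c-v_e\|,$$

which has the right sign and absolute value at least $2$. Both of these scores exceed every other score by at least $112\sqrt N\,(3/\sqrt2-\sqrt2)\ge2$. Moreover $\|w_c\|\le700\sqrt N$, so the weights with respect to $\phi$ have norm at most $1/\rho$.

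The marginal comes from a standard argument [17].

**Lemma 2** *Let $X$ be finite with $|X|\ge2$, and let a uniformly random $\sigma\in\{\pm1\}^X$ select one of two labels for each input. There is a marginal on $X$ under which every predictor that depends on $\sigma$ only through $\ell$ training examples errs with probability at least $\frac1{16}\min\{1,|X|/\ell\}$.*

*Proof.* Give mass $q=1/\max\{\ell,|X|\}$ to all inputs but one, which receives the rest. The test input is missing from the training set with probability at least $(|X|-1)q(1-q)^\ell\ge|X|q/8$. In that case the error probability is at least $1/2$. $\square$

### 3.2 The Base Learner

The *blind* online algorithm uses only $\psi$. Call a round *early* if it is among the first four occurrences of its input in the sequence, and *late* otherwise.

- Early rounds are passed to the perceptron over $\psi$.
- At the fifth occurrence of an input, the algorithm predicts the label of a uniformly chosen one of the first four.
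- At later occurrences, it predicts the label of the preceding occurrence.

A list $U$ of $M$ perceptron updates is *certified* if

$$\tfrac67M\le\sum_{t\in U}L^{\max}(f(x_t),y_t)+\|f\|^2\qquad\text{for all $k$-class machines $f$ over }\phi.\tag{5}$$

The *guarded* algorithm follows the blind one until an update makes the list of all updates so far uncertified. From the next round on, it runs a fresh perceptron over $\phi_0$. We convert both algorithms into base learners as in Section 2.

**Lemma 3** *For every $\sigma$ and every $g\in E$, the guarded learner satisfies Assumption 1.*

*Proof.* Fix any sequence and any machine $f$, and put $L_t=L^{\max}(f(x_t),y_t)$. First consider the rounds before the offending update, or all rounds if there is none. By Lemma 1 and (5), the early ones cause at most

$$\tfrac78\theta\Big(\sum_{t\text{ early}}L_t+\|f\|^2\Big)$$

mistakes in expectation.

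If $x_s=x_t$ and $y_s\ne y_t$, then $L_s+L_t\ge2$. So a late round $t$ that copies the label of round $s$ costs at most $(L_s+L_t)/2$. An early label is copied at most $1/4$ times in expectation, and a late label at most once. The late rounds therefore cost at most

$$\tfrac18\sum_{t\text{ early}}L_t+\sum_{t\text{ late}}L_t .$$

The offending round costs at most one. By Lemma 1, the rounds after it cost at most $\theta$ times their total loss plus $2\|f\|_0^2$. Altogether, the expected number of mistakes is at most

$$\theta\sum_tL_t+1+2\|f\|^2.\tag{6}$$

Take expectations over an i.i.d. sequence and divide by its length. $\square$

### 3.3 Calls Chosen Independently of the Noise

The next lemma is the core of the proof. It allows the call to depend on all true labels.

**Lemma 4** *Fix $\sigma$ and a sequence in $X\times[k]$, where $k\le m$. The list of updates made by the blind algorithm on this sequence is certified with probability at least $1-\exp(-N)$ over $g$.*

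*Proof.* The list $U$ of triples $(x_t,y_t,y'_t)$ does not depend on $g$, and it contains each input at most four times. Assume that its length $M$ is positive, and put $R=\sqrt M/336$. If $\|f\|_0>R$, then $\|f\|^2>M$ and (5) holds. It remains to show that, with the stated probability, all $f$ with $\|f\|_0\le R$ satisfy

$$H(f):=\sum_{t\in U}\big(1-\mu_t(f)\big)_+\ge\tfrac67M,\qquad\text{where }\mu_t(f)=\tfrac12\big(f_{y_t}(x_t)-f_{y'_t}(x_t)\big).$$

*Step 1: the expectation.* Fix the weights of $f$ with respect to $\phi_0$ and split them as $w_a=(p_a,u_a)$, where $u_a\in\mathbb R^N$. Put $\bar u_t=u_{y_t}-u_{y'_t}$. Then

$$\mu_t(f)=\lambda_t+\tfrac14\langle\bar u_t,z_{x_t}\rangle,\qquad\lambda_t=\tfrac12\langle p_{y_t}-p_{y'_t},\psi(x_t)\rangle .$$

Let $W$ be the final weights of the perceptron over $\psi$. By Lemma 1,

$$\sum_{t\in U}\lambda_t=\tfrac12\langle(p_1,\dots,p_k),W\rangle\le\tfrac12R\sqrt{6M}.\tag{7}$$

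Let $\Pi_t$ be the projection belonging to $x_t$. The variable $\mu_t(f)$ is Gaussian, with mean at most $\lambda_t+\|\bar u_t\|/(112\sqrt N)$ and standard deviation $\|\Pi_t\bar u_t\|/(4\sqrt N)$. The expected absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Using $s_+\ge\frac78s+\frac18|s|$, we get

$$\mathbb E\big(1-\mu_t(f)\big)_+\ge\tfrac78(1-\lambda_t)-\frac{\|\bar u_t\|}{128\sqrt N}+\sqrt{\frac2\pi}\;\frac{\|\Pi_t\bar u_t\|}{32\sqrt N}.\tag{8}$$

Call $t$ *aligned* if $\|\Pi_t\bar u_t\|<\|\bar u_t\|/3$. If $t$ is not aligned, the last two terms of (8) have a non-negative sum, because $\sqrt{2/\pi}\ge3/4$.

Let $M_{ab}$ be the number of aligned updates with $(y_t,y'_t)=(a,b)$. By (3), their inputs all belong to one pair $c<e$. Hence $M_{ab}\le4N/m$. Also $\sum_{a,b}M_{ab}\le M$ and $\sum_{a,b}\|u_a-u_b\|^2\le2mR^2$. The Cauchy–Schwarz inequality gives

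$$\sum_{t\text{ aligned}}\frac{\|\bar u_t\|}{\sqrt N}\le\frac2{\sqrt m}\sum_{a,b}\sqrt{M_{ab}}\;\|u_a-u_b\|\le R\sqrt{8M}.$$

Summing (8) and using (7), we arrive at

$$\mathbb E\,H(f)\ge\tfrac78M-2R\sqrt M.\tag{9}$$

*Step 2: the uniform deviation.* Let $Z(g)=\sup\big(\mathbb EH(f)-H(f)\big)$, where the supremum is over all weights of norm at most $R$. Split $U$ into four lists $U_1,\dots,U_4$, each without repeated inputs. Within each list the summands of $H$ are independent.

We use two standard inequalities [18]. By symmetrization, the expected supremum of a centered sum of independent terms is at most twice that of the sum with independent random signs $\varepsilon_t$. By contraction, the latter does not decrease when a $1$-Lipschitz function is removed from the terms. So $U_j$ contributes to $\mathbb EZ$ at most

$$2\,\mathbb E\sup_{\|f\|_0\le R}\sum_{t\in U_j}\varepsilon_t\mu_t(f)=R\;\mathbb E\Big\|\sum_{t\in U_j}\varepsilon_t(\mathbf 1_{y_t}-\mathbf 1_{y'_t})\otimes\phi_0(x_t)\Big\|\le R\sqrt{2|U_j|},$$

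where we used $\mathbb E\|\phi_0(x)\|^2\le1$. Thus $\mathbb EZ\le R\sqrt{8M}\le3R\sqrt M$.

Replacing $g$ by $g'$ changes $H(f)$, and hence $Z$, by at most

$$\sum_{t\in U}\frac{\sqrt2\,R}{4\sqrt N}\,\|g_{x_t}-g'_{x_t}\|\le R\sqrt{\frac M{2N}}\;\|g-g'\| .$$

A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $\exp(-s^2/(2K^2))$ [18]. Therefore $Z\le4R\sqrt M$ with probability at least $1-\exp(-N)$. Together with (9), this gives

$$H(f)\ge\tfrac78M-6R\sqrt M=\tfrac67M$$

for all $f$ with $\|f\|_0\le R$. $\square$

*Proof of Theorem 1.* Draw $\sigma$ uniformly and $g$ independently of it, and use the marginal from Lemma 2. First run the reduction with the blind learner. This run does not involve $g$, and it involves $\sigma$ only through $S$. It therefore errs with probability at least $\frac1{16}\min\{1,|X|/\ell\}$.

Now condition on $\sigma$, $S$, the test input, and the random choices of the reduction and the learner. This fixes all calls of the blind run and leaves the law of $g$ unchanged. The calls have at most $T$ non-empty prefixes. By Lemma 4, (2), and (4), with probability at least $1/2$ the event $E$ holds and the update lists of all these prefixes are certified.

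In that case the guarded learner, with the same random choices, answers every call exactly as the blind learner does. By induction over the calls, the two runs make the same prediction. Hence

$$\Pr(E\text{ holds and the guarded run errs})\ge\tfrac1{32}\min\{1,|X|/\ell\}.$$

Some fixed $\sigma$ and $g\in E$ thus give at least this expected risk. The resulting problem is $\rho$-separable, and its learner satisfies Assumption 1 by Lemma 3. The claim follows from $|X|\ge Nd^2/(8m)$. $\square$

The same proof covers high-probability guarantees of the form considered in [1]. Let the guarded learner return all its $n$ prediction rules, which does not affect the argument. By (6) and Azuma's inequality, with probability $1-\delta$ their uniform mixture has risk at most

$$\frac\theta n\sum_{t=1}^nL^{\max}(f(x_t),y_t)+\frac{1+2\|f\|^2}n+\sqrt{\frac{\log(1/\delta)}{2n}}$$

for all $f$ simultaneously.

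## 4 Examples and Limits of the Lower Bound

Theorem 1 uses a specially constructed learner, limits the workload, and assumes only a hinge-loss guarantee. We examine these three points in turn.

### 4.1 The One-versus-one SVM

Consider the standard hard-margin SVM with offset, trained on every pair of classes, with a fixed rule for scores equal to zero. The decoding rule may be any rule that returns a class winning all its comparisons whenever one exists. Majority voting and decision DAGs have this property.

**Theorem 2** *Let $d\ge2$, $\rho\le1/18$, $\ell\ge2d\log(2d)$, and $n=\lfloor1/(296\rho^2)\rfloor$. There is a $\rho$-separable distribution on which the one-versus-one hard-margin SVM has expected risk at least $\frac1{32}\min\{1,\,nd(d-1)/\ell\}$.*

*Proof.* Take orthonormal vectors $\mathbf 1_c$ and $\mathbf 1_{c,i}$ for $c\in[d]$, $i\in[n]$, and put $A=12\sqrt n$. Class $c$ consists of the *anchor* $\mathbf 1_c/A$ and the points

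$$x_{cei}=\tfrac12(\mathbf 1_c+\mathbf 1_e+\mathbf 1_{c,i}),\qquad e\ne c,\ i\in[n].$$

The weights $w_c=2A\,\mathbf 1_c+4\sum_i\mathbf 1_{c,i}$ have zero loss, and $\|\frac12(w_c-w_e)\|^2=2A^2+8n\le1/\rho^2$. Give every $x_{cei}$ the mass $q=1/(2\max\{\ell,nd(d-1)\})$, and divide the rest equally among the anchors.

Suppose that all anchors are in the training set, and fix two classes $c,e$. Let $(w,b)$ be the SVM solution for the subset consisting of their two anchors and the sampled points $x_{cei},x_{eci}$. Then $\|w\|^2\le2A^2+8n$. With $w^\circ=A(\mathbf 1_c-\mathbf 1_e)$, the anchor constraints give $\langle w,w^\circ\rangle\ge2A^2$. Hence $\|w-w^\circ\|^2\le8n$, and the anchor constraints then give $|b|\le\sqrt{8n}/A$.

For $a\notin\{c,e\}$, the score of $x_{cai}$ and $x_{aci}$ is therefore at least

$$A/2-\sqrt{8n}-\sqrt{8n}/A>1 .$$

Symmetrically, the score of $x_{eai}$ and $x_{aei}$ is below $-1$. It follows that $(w,b)$ solves the full two-class problem.

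Applied to all pairs, these estimates also show that at $x_{cei}$ both $c$ and $e$ beat every third class. The prediction there is decided by $(w,b)$ alone.

The vector $w$ lies in the span of the subset. If neither $x_{cei}$ nor $x_{eci}$ is sampled, the two points receive the same score, and one of them is misclassified. Both are missing with probability $(1-2q)^\ell\ge1/4$. Given this, all anchors are sampled with probability at least $1-d\exp(-\ell/(2d))\ge1/2$. Summing $q/8$ over the $nd(d-1)/2$ such pairs of points proves the claim. $\square$

Compared with (1), this machine loses a factor of order $d$ already at constant margin.

### 4.2 Exponential Workload

With a workload exponential in $\log\ell/\rho^2$, the dependence on $d$ becomes linear. The proof combines enumeration of labelled subsamples (cf. [19]) with the minimax argument used for sample compression in [20].

**Theorem 3** *Let $m=2$, $\ell\ge2$, and $\beta\ge1$. Suppose that the constant function $1$ equals $\langle w,\phi(\cdot)\rangle$ for some $\|w\|\le\beta$. There is a reduction of workload $\exp(O(\beta^2\log\ell/\rho^2))$ that, for every base learner satisfying Assumption 1 and every $\rho$-separable distribution, has expected risk*

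$$O\Big(\frac{\beta^2\,d\,\log^2\ell}{\rho^3\ell}\Big).$$

*Proof.* Let $f$ be a separating machine with $w_1=0$, so that $|f_c|\le2/\rho$. Let $J$ be the set of integers in $[-2/\rho,2/\rho]$. Put

$$n=\lceil4+1024\beta^2/\rho^2\rceil,\qquad r=\lceil24\log\ell\rceil,\qquad s=d\,|J|\,r\,n .$$

We may assume $s\le\ell/2$, since otherwise the claim is trivial.

For every sequence of $n$ training indices and every binary labelling of it, the reduction makes $r$ independent calls. We read the binary labels as $0$ and $1$. A *candidate* has the form $\arg\max_c\sum_{j\in J}h_{cj}$. Here each $h_{cj}$ is a majority vote of $r$ returned hypotheses, the $i$-th of which comes from the $i$-th repetition of some call. The reduction predicts with a candidate that has no training error, if there is one.

For $(c,j)\in[d]\times J$, consider the training inputs with $|f_c-j|\ge1/2$, labelled by whether $f_c>j$. The machine with scores $\pm2(f_c-j)$ has zero loss on them and squared norm at most $128\beta^2/\rho^2$. By Assumption 1, for every distribution on these inputs, $n$ examples give expected error at most $1/4$.

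By the minimax theorem, some distribution over index sequences gives error probability at most $1/4$ at each of these inputs. The majority over $r$ independent draws errs at a given input with probability at most $\exp(-r/8)\le\ell^{-3}$. Hence, with probability at least $1-1/\ell$, some candidate solves all $d|J|$ binary problems.

That candidate has no training error. Indeed, for a training example $(x,y)$ and $c\ne y$,

$$\sum_jh_{yj}(x)\ge\big|\{j\in J\mid j\le f_y(x)-\tfrac12\}\big|>\big|\{j\in J\mid j<f_c(x)+\tfrac12\}\big|\ge\sum_jh_{cj}(x),$$

because $f_y(x)\ge f_c(x)+2$.

Once the random choices of the learner are fixed, there are at most $(2\ell)^s$ candidates, and each depends on at most $s$ training examples. The probability that one with risk above $\epsilon$ has no training error is at most $(2\ell)^s(1-\epsilon)^{\ell-s}$. The expected risk is thus $O(s\log\ell/\ell)$, and the workload is $rn(2\ell)^n$. $\square$

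The problems of Section 3 satisfy the hypothesis with $\beta=672$. For $d$ much larger than $\log^2\ell/\rho$, the limit on $\log T$ in Theorem 1 is therefore optimal up to a factor $O(\log\ell)$.

### 4.3 Exact Binary Risk Minimization

Theorem 1 does not cover learners that minimize the 0-1 loss exactly. If no margin is prescribed, the quadratic term persists even for them, with unlimited workload.

For finite $X$ and $\phi:X\to\mathbb R^D\setminus\{0\}$, let $\mathcal B(\phi)$ be the set of all strictly linearly separable binary labellings of $X$. A procedure that knows $\mathcal B(\phi)$ can simulate any number of calls to a weighted empirical risk minimizer over this class.

**Theorem 4** *Let $d\ge3$, $D\ge4$, and $\ell\ge1$. For every procedure whose only information about $\phi$ is $\mathcal B(\phi)$, there are a feature map into $\mathbb R^D$ and a distribution that is strictly separable by a $d$-class machine, for which the expected risk is at least*

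$$\frac1{16}\min\Big\{1,\ \Big\lfloor\frac D4\Big\rfloor\frac{d(d-1)}{2\ell}\Big\}.$$

*Proof.* We use the polynomials behind the neighborliness of cyclic polytopes [21]. Identify $x\in\mathbb R^4$ with $p_x(t)=\sum_{i=1}^4x_it^i$, and put $f_c(x)=-p_x(c)$. The hyperplanes $H_{ce}=\{f_c=f_e\}$ are distinct, because their normals determine $c+e$ and $ce$. At the polynomial $(t-c)^2(t-e)^2-c^2e^2$, classes $c$ and $e$ tie and beat all others.

Choose points $x_{ce}\in H_{ce}$ with this property one after another. Each is chosen outside all other hyperplanes $H_{c'e'}$ and outside the span of any three or fewer earlier points. This is possible because no earlier point lies on $H_{ce}$, so no such span contains $H_{ce}$. Any four or fewer of the chosen points are then linearly independent.

Sufficiently small perturbations of these points do not change which binary labellings are separable. A separable labelling clearly stays separable. For a non-separable one, the origin lies in the convex hull of the signed points. By Carathéodory's theorem and linear independence, it lies in the interior of a simplex spanned by five of them, and this property is stable.

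Moving each $x_{ce}$ slightly to either side of $H_{ce}$ selects its label, $c$ or $e$, freely. Place $\lfloor D/4\rfloor$ independently perturbed copies in orthogonal subspaces, and use the same weights in each. A binary labelling is separable exactly if it is separable on each copy. So $\mathcal B(\phi)$ is the same for all label choices, and Lemma 2 applies. $\square$

The order $d^2D/\ell$ is attained by pairwise training. The one-inclusion predictor [22] needs only $\mathcal B(\phi)$ and has expected risk at most $D/(n+1)$ on $n$ separable examples, so the proof of Proposition 1 applies. In contrast, the all-in-one hard-margin SVM is determined by at most $dD$ examples, by Carathéodory's theorem. The leave-one-out argument bounds its expected risk by $dD/(\ell+1)$.

## 5 Discussion

Within the limits of Theorem 1, the union bound over pairs of classes extracts everything that a binary hinge-loss guarantee provides in the worst case over separable problems. Adaptivity, relabelling, and elaborate decoding gain at most a constant factor. Learners for $m$ classes gain a factor of order $m$, so no fixed arity removes the quadratic term. To reach the linear rate (1) without exponential workload, a method has to use the features directly or rely on some further property of its base learner.

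Two questions remain open. For unlimited workload we do not know the optimal dependence on the margin, as Theorem 3 exceeds (1) by a factor of about $1/\rho$. We also do not know how small the margin must be for the quadratic term of Theorem 4 to appear.

## References

1. Doğan, Ü., Glasmachers, T., Igel, C.: A note on extending generalization bounds for binary large-margin classifiers to multiple classes. In: ECML PKDD (2012)
2. Guermeur, Y.: VC theory of large margin multi-category classifiers. Journal of Machine Learning Research **8** (2007) 2551–2594
3. Lei, Y., Doğan, Ü., Binder, A., Kloft, M.: Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. In: NIPS (2015)
4. Foster, D.J., Rakhlin, A.: $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468 (2019)
5. Dietterich, T.G., Bakiri, G.: Solving multiclass learning problems via error-correcting output codes. Journal of Artificial Intelligence Research **2** (1995) 263–286
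6. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: A unifying approach for margin classifiers. Journal of Machine Learning Research **1** (2000) 113–141
7. Platt, J.C., Cristianini, N., Shawe-Taylor, J.: Large margin DAGs for multiclass classification. In: NIPS (1999)
8. Beygelzimer, A., Langford, J., Ravikumar, P.: Error-correcting tournaments. In: ALT (2009)
9. Hsu, C.W., Lin, C.J.: A comparison of methods for multiclass support vector machines. IEEE Transactions on Neural Networks **13** (2002) 415–425
10. Rifkin, R., Klautau, A.: In defense of one-vs-all classification. Journal of Machine Learning Research **5** (2004) 101–141
11. Daniely, A., Sabato, S., Shalev-Shwartz, S.: Multiclass learning approaches: A theoretical comparison with implications. In: NIPS (2012)
12. Karbasi, A., Larsen, K.G.: The impossibility of parallelizing boosting. In: ALT (2024)
13. Duda, R.O., Hart, P.E.: Pattern Classification and Scene Analysis. Wiley (1973)
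14. Crammer, K., Singer, Y.: Ultraconservative online algorithms for multiclass problems. Journal of Machine Learning Research **3** (2003) 951–991
15. van der Hoeven, D.: Exploiting the surrogate gap in online multiclass classification. In: NeurIPS (2020)
16. Cesa-Bianchi, N., Conconi, A., Gentile, C.: On the generalization ability of on-line learning algorithms. IEEE Transactions on Information Theory **50** (2004) 2050–2057
17. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Information and Computation **82** (1989) 247–261
18. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
19. Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Realizable learning is all you need. In: COLT (2022)
20. Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. Journal of the ACM **63** (2016)
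21. Gale, D.: Neighborly and cyclic polytopes. Proceedings of Symposia in Pure Mathematics **7** (1963) 225–232
22. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation **115** (1994) 248–292
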